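\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Pt}{\mathrm{Pr}_t}
\newcommand{\bs}{\bar\sigma}
\newcommand{\tO}{\widetilde O}
\newcommand{\tr}{\operatorname{tr}}

\title{The Exact Price of Random Fourier Features\\ in Posterior Sampling-Based Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling (TS) and the probability of improvement from the maximum of a sample path (PIMS) are usually analyzed with exact posterior samples but implemented with random Fourier features (RFFs).
We determine the cost of this substitution under pathwise conditioning.
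For a Mat\'ern prior of smoothness $\nu>2$ on the $d$-dimensional torus and any fixed number of features, the cumulative regret of both methods is almost surely $\Theta\bigl(T^{(2\nu+d)/(4\nu+d)}\bigr)$.
This is polynomially larger than $\sqrt T$, and the cause is over-exploration.
For PIMS on either the torus or the cube, we further show that the loss remains polynomial with $t^\kappa$ features in round $t$, for every $\kappa<1/(\nu-1)$.
On the other hand, clipping the implicit confidence parameter of PIMS at $\log t$ gives $\tO(\sqrt T)$ regret with a single random frequency.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) selects the evaluations of a costly objective by using a Gaussian process (GP) posterior.
TS and PIMS are attractive BO methods because a posterior sample path sets their amount of exploration, which leaves no confidence parameter to tune.
Takeno et al.~\cite{T24} bounded the Bayesian cumulative regret (BCR) of both by $O(\sqrt{T\gamma_T\log T})$, where $\gamma_T$ is the maximum information gain.
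For Mat\'ern kernels with $\nu>2$, exact TS is now known to have $\tO(\sqrt T)$ regret with high probability~\cite{TI26}.

On a continuous domain, however, implementations replace the exact path by an approximation.
A standard choice draws a prior path from finitely many RFFs~\cite{RR07} and corrects it by pathwise conditioning~\cite{W20}.
Takeno et al.~\cite{T24} left open the regret of TS and PIMS under RFF approximation.
The usual concern is that a finite basis gives too little variance, and hence too little exploration.

We find the exact order of the regret and show that it is governed by the opposite effect.
Let $\bs$ be the largest posterior standard deviation.
The RFF sample has the correct covariance, but with probability of order $\bs^2$ it contains a frequency that the data cannot resolve.
That frequency passes through the correction with an amplitude of order one and can send the query anywhere in the domain.
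After $n$ such queries, $\bs^2\asymp n^{-2\nu/(2\nu+d)}$.
The balance $n\asymp T\bs^2$ suggests $n\asymp T^\alpha$, where
\[
\alpha:=\frac{2\nu+d}{4\nu+d}=\frac12+\frac{d}{8\nu+2d}.
\]
This exponent lies strictly between $1/2$ and the exponent $(\nu+d)/(2\nu+d)$ of $\sqrt{T\gamma_T}$.
Thus, a bound of the latter type cannot reveal the loss.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
Sample path & TS & PIMS\\ \hline
Exact & $\tO(\sqrt T)$~\cite{TI26} & * $\tO(\sqrt T)$\\
Any fixed number of RFFs (torus) & * $\Theta(T^\alpha)$ & * $\Theta(T^\alpha)$\\
$t^\kappa$ RFFs, $0\le\kappa<1/(\nu-1)$ & & * $\widetilde\Omega\bigl(T^{\frac12+\frac{d(1-\kappa(\nu-1))}{8\nu+2d}}\bigr)$\\
$t$ RFFs, or one RFF with clipping & & * $\tO(\sqrt T)$
\end{tabular}
\caption{Cumulative regret for Mat\'ern priors with $\nu>2$. Starred entries are proved here. They hold almost surely, on both the torus and the cube unless indicated. The third row is on the event that the maximizer is not on the boundary. The cited entry is a high-probability bound on the cube.}
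\label{tab}
\end{table}

Two difficulties stand between this calculation and a proof.
First, low frequencies must be shown to be harmless at every point and for every adaptive design.
We obtain this from a locality estimate for the posterior covariance.
Second, in a typical round the high frequencies are absent from the sample, so the identity in law between the sample and the objective, on which the analysis in~\cite{T24} rests, fails.
We show that the simulated observation noise in pathwise conditioning supplies enough local exploration.

The paper makes three contributions, which are collected in Table~\ref{tab}.
\begin{enumerate}
\item On the torus, TS and PIMS with any fixed number of RFFs have regret $\Theta(T^\alpha)$, with no logarithmic gap. The lower bound holds for every $\nu>0$.
\item Unmodified PIMS needs polynomially many features to reach the rate $\sqrt T$, on the cube as well. For $\nu=5/2$, no power of $t$ below $t^{2/3}$ is enough.
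\item A tuning-free modification of PIMS attains $\tO(\sqrt T)$ with one random frequency per round.
\end{enumerate}

\section{Background}

\subsection{Problem Statement}

The domain $\cX$ is the torus $\RR^d/\mathbb Z^d$ or the cube $[0,1]^d$.
For the torus, $\int\cdot\,d\omega$ denotes the sum over $2\pi\mathbb Z^d$.
For the cube, it denotes $(2\pi)^{-d}$ times the integral over $\RR^d$.
Put $q=2\nu+d$ and $e_\omega(x)=e^{i\omega^\top x}$.
The Mat\'ern kernel with length scale $\ell$ is
\[
k(x,x')=\int e_\omega(x-x')p(\omega)\,d\omega,\qquad p(\omega)\propto(2\nu/\ell^2+|\omega|^2)^{-q/2},\qquad \int p\,d\omega=1 ;
\]
see~\cite{B20} for the periodic case.
Its reproducing kernel Hilbert space $H$, on the torus or on $\RR^d$, has norm $\|v\|_H^2=\int|\hat v|^2/p\,d\omega$.

Let $f\sim\mathcal{GP}(0,k)$.
In round $t$ we query $x_t$ and observe $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.
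After $t$ rounds, the posterior has mean $\mu_t$, covariance $k_t$ and standard deviation $\sigma_t$.
Write $\bs_t=\max_\cX\sigma_t$, and let $N_t(B)$ count the first $t$ queries that lie in a set $B$.
We have $\mu_t(x)=\sum_{i\le t}a_{t,i}(x)y_i$ with $a_{t,i}(x)=k_t(x,x_i)/\sigma^2$. Define
\[
\cE_tv=v-\sum_{i\le t}v(x_i)a_{t,i},\qquad r_t(x,\omega)=\cE_te_\omega(x),\qquad s_t^2(x)=\sigma^{-2}\sum_{i\le t}k_t(x,x_i)^2 .
\]

We recall some standard identities.
The function $k_t$ is the reproducing kernel of $H$ under the norm $\|v\|_t^2=\|v\|_H^2+\sigma^{-2}\sum_{i\le t}|v(x_i)|^2$, and $\cE_tv(x)=\langle v,k_t(x,\cdot)\rangle_H$.
For a bounded linear functional $\lambda$ on $H$, the posterior standard deviation $\sigma_t(\lambda)$ of $\lambda f$ therefore satisfies
\begin{equation}\label{eq:dual}
\sigma_t(\lambda)=\sup_{\|v\|_t\le1}|\lambda v|\ge\frac{\sigma_0(\lambda)}{\sqrt{1+t/\sigma^2}},\qquad |\lambda\cE_tv|\le\sigma_t(\lambda)\|v\|_H .
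\end{equation}
For a fixed design, $f-\mu_t=\cE_tf-\sum_i\epsilon_ia_{t,i}$. Hence
\begin{equation}\label{eq:split}
\sigma_t^2(\lambda)=\int|\lambda\cE_te_\omega|^2p\,d\omega+\sigma^2\sum_{i\le t}(\lambda a_{t,i})^2 .
\end{equation}
In particular, $s_t^2(x)$ is the part of $\sigma_t^2(x)$ that is due to the noise.
Applying $\cE_t$ to $k(x,\cdot)$ gives $\sigma_t^2(x)=\int e_{-\omega}(x)r_t(x,\omega)p\,d\omega$, so
\begin{equation}\label{eq:moments}
\int|r_t(x,\omega)|^2p\,d\omega\le\sigma_t^2(x)\le\int|r_t(x,\omega)|\,p\,d\omega .
\end{equation}

\subsection{Algorithms}

In round $t$, draw fresh independent frequencies $\omega_1,\dots,\omega_{M_t}\sim p$, complex weights $z_j$ with independent standard normal real and imaginary parts, and $\tilde\epsilon_i\sim\mathcal N(0,\sigma^2)$.
Pathwise conditioning~\cite{W20} produces
\[
g_t=\mu_{t-1}+\cE_{t-1}\tilde f_t+u_t,\qquad
\tilde f_t=\frac1{\sqrt{M_t}}\sum_{j=1}^{M_t}\operatorname{Re}(z_je_{\omega_j}),\qquad
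u_t=-\sum_{i<t}\tilde\epsilon_ia_{t-1,i}.
\]
Thus one feature means one sine--cosine pair.
Given the history and the frequencies,
\begin{equation}\label{eq:gauss}
g_t(x)\sim\mathcal N\Bigl(\mu_{t-1}(x),\ s_{t-1}^2(x)+\frac1{M_t}\sum_j|r_{t-1}(x,\omega_j)|^2\Bigr).
\end{equation}
TS queries a maximizer of $g_t$.
PIMS computes $g_t^*=\max_\cX g_t$ and queries a point that attains
\[
\xi_t=\min_{x\in\cX}\frac{g_t^*-\mu_{t-1}(x)}{\sigma_{t-1}(x)} .
\]
Ties are broken by any measurable rule.

\subsection{Performance Measure}

Let $x^*$ maximize $f$ and put $\Delta(x)=f(x^*)-f(x)$.
We study $R_T=\sum_{t\le T}\Delta(x_t)$ and ${\rm BCR}_T=\EE R_T$.
We write $\hat x_t$ for a maximizer of $\mu_{t-1}$.
The symbols $\Pt$ and $\EE_t$ condition on $f$ and on everything before round $t$.
Under them, only the draws of round $t$ are random.

Constants $c,C>0$ may depend on $\nu,d,\ell,\sigma$, and on the number of features when it is fixed.
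In almost sure statements they may also be random.
They never depend on $t$ or $T$.
The notations $\tO$ and $\widetilde\Omega$ hide deterministic powers of $\log T$.
An almost sure upper bound gives, for each confidence level, a deterministic constant that is valid for all $T$.
An almost sure lower bound passes to the BCR by Fatou's lemma.

\subsection{Related Work}

The Bayesian analysis of TS is due to Russo and Van Roy~\cite{RV14}.
PIMS is max-value entropy search~\cite{WJ17} with one sample, and its BCR bound was proved in~\cite{T24}.
Rates near $\sqrt T$ were obtained by localizing around the maximizer in~\cite{S18,I25,TI26,Z26}, and $\Omega(\sqrt T)$ lower bounds appear in~\cite{S18,Z26}.
These works use exact posteriors.
Our Lemma~\ref{lem:localsum} is a version of their localization idea.

Existing guarantees for approximate samplers make the approximation accurate enough that the exact analysis survives.
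Mutn\'y and Krause~\cite{MK18} use quadrature features for the squared exponential kernel.
The closest work is that of Vakili et al.~\cite{V21}, who analyze decoupled TS in the frequentist setting with inflated variance.
For Mat\'ern kernels, their theorem uses polynomially many Mercer features, whereas their synthetic experiments use 1000 RFFs.
Wilson et al.~\cite{W20} bound the error of a single draw.
Avron et al.~\cite{A17} showed for kernel regression that RFFs sample high frequencies too rarely.
Phan et al.~\cite{P19} showed that small, suitably chosen inference errors can make TS over-explore or under-explore in finite bandits.
None of these results gives a regret lower bound for the RFF sampler.

Our locality estimate adapts the conjugation method of Combes and Thomas~\cite{CT73}.
It is related to the screening effect in GP regression~\cite{SSO21}.

\section{Exact Regret Order for TS}\label{sec:TS}

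In this section, $\cX$ is the torus and $M_t=M\ge1$ is fixed.
Put $h_t=\bs_t^{1/\nu}$, which is the spatial scale down to which the data resolve $f$ everywhere.

\subsection{Regret Analysis}

We begin with the locality estimate. It requires no regularity of the design.

\begin{lemma}\label{lem:local}
For every $\nu>0$, every design, and all $x$ and $\omega$,
\[
p(\omega)|r_t(x,\omega)|\le\|k_t(x,\cdot)\|_{L^1}\le Ch_t^{q}\,\sigma_t(x)/\bs_t .
\]
If $\nu>2$, then also $\|\nabla^jv\|_\infty\le Ch_t^{\nu-j}\|v\|_t$ for $v\in H$ and $j=1,2$.
\end{lemma}

We measure the contribution of the features by
\[
\zeta_t=\bs_{t-1}\max_x\frac{|\cE_{t-1}\tilde f_t(x)|}{\sigma_{t-1}(x)}\ \ge\ \|\cE_{t-1}\tilde f_t\|_\infty .
\]
The next lemma shows that it reaches order one with probability of order $\bs_{t-1}^2$.

\begin{lemma}\label{lem:spike}
Let $\nu>0$, and let $\bar x$ maximize $\sigma_{t-1}$.
\begin{enumerate}
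\item[(i)] For $0<y\le1$, we have $\EE_t\min\{y,\zeta_t\}\le Cy^{d/q}\bs_{t-1}^2$.
\item[(ii)] There are deterministic $K,c_0>0$ such that $S_0=\{\omega:h_{t-1}|\omega|\le K\}$ has $p$-measure at least $15/16$, and $S=\{\omega\in S_0:|r_{t-1}(\bar x,\omega)|\ge c_0\}$ has $p$-measure at least $\bs_{t-1}^2/4$.
\end{enumerate}
\end{lemma}

These rare frequencies force both algorithms to learn $f$ on the whole domain at a polynomial rate.

\begin{lemma}\label{lem:forced}
Let $\nu>0$ and run TS or PIMS.
Almost surely, $h_T=O(T^{-1/(4\nu+d)})$, every ball $B$ satisfies $N_T(B)=\Omega(T^\alpha)$, and
\[
\sum_{t\le T}\bs_{t-1}^2+\sum_{t\le T}\min\{1,\zeta_t\}=O(T^\alpha).
\]
\end{lemma}

Appendix~\ref{app:sampler} proves these three lemmas.
For comparison, exact TS on the cube makes only polylogarithmically many queries, in expectation, whose gap exceeds a fixed constant~\cite{TI26}.

It remains to control the ordinary rounds.
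Let $\Sigma_t=\nabla_x\nabla_{x'}^\top k_t(x,x')|_{x=x'=x^*}$, and let $G_t^2$ be its largest eigenvalue.
Lemma~\ref{lem:local} gives $G_t\le Ch_t^{\nu-1}$, which is too weak.
The simulated noise improves it.

\begin{lemma}\label{lem:grad}
Let $\nu>2$ and run TS. Almost surely, for all large $t$,
\begin{equation}\label{eq:TSround}
c|x_t-x^*|^2\le\Delta(x_t)\le C\bigl(G_{t-1}^2\log^4t+\zeta_t\bigr).
\end{equation}
Moreover, $G_t=O(t^{-a})$ almost surely for some $a>\nu/(4\nu+d)$.
\end{lemma}

Appendix~\ref{app:TS} contains the proof. We can now state the first main result.

\begin{theorem}\label{thm:TS}
Run TS on the torus with any fixed number of features.
For every $\nu>0$, almost surely $\liminf_TR_T/T^\alpha>0$, and hence ${\rm BCR}_T=\Omega(T^\alpha)$.
If $\nu>2$, then almost surely
\[
R_T=\Theta\Bigl(T^{\frac{2\nu+d}{4\nu+d}}\Bigr).
\]
\end{theorem}

\begin{proof}
The path $f$ is almost surely continuous and not constant.
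Thus $\Delta$ is bounded away from zero on some ball, and Lemma~\ref{lem:forced} gives the lower bound.
Since $\Delta$ is bounded, $\zeta_t$ may be replaced by $\min\{1,\zeta_t\}$ in \eqref{eq:TSround}.
These terms sum to $O(T^\alpha)$ by Lemma~\ref{lem:forced}.
The other terms sum to $o(T^\alpha)$ by Lemma~\ref{lem:grad}, because $1-2a<\alpha$.
\end{proof}

\section{Exact Regret Order for PIMS}

\subsection{Regret Analysis}

PIMS sees the sample only through its maximum, so its local analysis is different.
It rests on the fact that the noise accounts for a substantial part of the posterior variance at almost all queried points, however they are chosen.

\begin{lemma}\label{lem:noise}
On either domain, for every $\nu>0$ and every sequence of queries, the number of $t\le T$ with $s_{t-1}(x_t)<\sigma_{t-1}(x_t)/\log^2T$ is $O(T/\log^2T)$.
\end{lemma}

With constant probability, $g_t^*\ge\max_x(\mu_{t-1}+s_{t-1})(x)$, and then $\xi_t\ge s_{t-1}(x_t)/\sigma_{t-1}(x_t)$.
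Hence $\xi_t\ge\log^{-2}T$ in a constant fraction of the rounds.
Near a nondegenerate maximum, this much exploration suffices.

\begin{theorem}\label{thm:PIMS}
All conclusions of Theorem~\ref{thm:TS} hold for PIMS.
\end{theorem}

Next, we let the number of features grow.
One frequency then has amplitude $M_t^{-1/2}$.
This is still enough to raise the sample maximum within distance $M_t^{-1/4}$ of $x^*$.

\begin{theorem}\label{thm:many}
Let $\nu>2$, and let $M_t=\lceil M_0t^\kappa\rceil$ with $M_0>0$ and $0\le\kappa<1/(\nu-1)$.
Run PIMS on the torus or the cube.
Almost surely on the event that $x^*$ is not a boundary point,
\[
R_T=\widetilde\Omega\Bigl(\sqrt T\,\bigl(T/M_T^{\nu-1}\bigr)^{\frac d{8\nu+2d}}\Bigr).
\]
The same lower bound holds for ${\rm BCR}_T$.
\end{theorem}

Appendix~\ref{app:PIMS} proves the results of this section.

\subsection{Relationship with GP-UCB and a Remedy}

The points that attain $\xi_t$ are exactly the maximizers of $\mu_{t-1}+\xi_t\sigma_{t-1}$, and this maximum equals $g_t^*$~\cite{WJ17,T24}.
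An unresolved frequency therefore acts as a very large confidence parameter.
This suggests \emph{clipped PIMS}, which queries a maximizer of
\[
\mu_{t-1}+\tilde\xi_t\sigma_{t-1},\qquad \tilde\xi_t=\min\bigl\{\max\{\xi_t,0\},\log t\bigr\}.
\]
The threshold involves no constant of the problem.

\begin{theorem}\label{thm:clip}
Let $\nu>2$, and let $\cX$ be the torus or the cube.
Then $R_T=\tO(\sqrt T)$ almost surely for each of the following:
\begin{enumerate}
\item[(a)] clipped PIMS with any deterministic $M_t\ge1$;
\item[(b)] PIMS with $M_t=t$;
\item[(c)] PIMS with exact posterior samples.
\end{enumerate}
\end{theorem}

\section{Conclusion}

For smooth periodic Mat\'ern priors, a fixed number of RFFs gives TS and PIMS the regret exponent $(2\nu+d)/(4\nu+d)$.
The excess over $1/2$ comes from rare samples with large errors.
Because these errors enter PIMS through one scalar, clipping that scalar removes the excess.

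\paragraph{Limitations and Future Works}
The matching bounds are proved only on the torus, since the proof of Lemma~\ref{lem:local} does not handle a boundary.
Our upper bounds hold almost surely, and we do not claim them in expectation.
Theorems~\ref{thm:many} and~\ref{thm:clip} leave a gap between $t^{1/(\nu-1)}$ and $t$ features for unmodified PIMS.
Upper bounds for $\nu\le2$, and samplers that also approximate the posterior update, are not treated.
The results are asymptotic, and we make no claim about the horizon at which the loss becomes visible.

\appendix

\section{Proofs regarding the Sampler}\label{app:sampler}

The auxiliary lemmas in Appendix~\ref{app:aux} use only Section~2, and we invoke them freely.
When the round is fixed, we drop the time index from posterior quantities.
A bare $\sigma$ always denotes the noise level.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\Lambda=1/p$ and $\|v\|_*^2=\sum_\omega(\Lambda(\omega)+h^{-q})|\hat v(\omega)|^2$.

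\emph{Step 1: $\|v\|_*\le C\|v\|_t$ for all complex $v\in H$.}
It suffices to prove $\|v\|_{L^2}^2\le Ch^q\|v\|_t^2$.
With the bumps of Lemma~\ref{lem:bump}, \eqref{eq:dual} gives $|v(z)|^2\le h^{2\nu}\|\psi_{z,\delta}v\|_t^2$.
By Parseval's identity,
\[
\int\|\psi_{z,\delta}v\|_H^2\,dz=\sum_{\omega,\omega'}\Lambda(\omega+\omega')|\hat\psi_{0,\delta}(\omega')|^2|\hat v(\omega)|^2 .
\]
Since $\Lambda(\omega+\omega')\le C(\Lambda(\omega)+\Lambda(\omega'))$ and $\|\psi_{0,\delta}\|_{L^2}^2\le C\delta^d$, integration over $z$ yields
\[
\|v\|_{L^2}^2\le Ch^{2\nu}\bigl(\delta^d\|v\|_t^2+\delta^{-2\nu}\|v\|_{L^2}^2\bigr).
\]
Take $\delta=C_1h$, with $C_1$ large enough to absorb the last term.
This is allowed if $C_1h\le1/4$.
Otherwise $h$ is bounded below, and $\|v\|_{L^2}\le\|v\|_H$ suffices.

The derivative bounds follow from $\|\nabla^jv\|_\infty\le\sum|\omega|^j|\hat v|$, the Cauchy--Schwarz inequality, and the estimate $\sum|\omega|^{2j}/(\Lambda+h^{-q})\le Ch^{2\nu-2j}$ for $j<\nu$.

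\emph{Step 2: weighted estimates.}
By translation, assume $x=0$, and put $w=k_t(0,\cdot)$.
The reproducing property applied to $e_{-\omega}$ reads
\begin{equation}\label{eq:fourier}
\Lambda(\omega)\hat w(\omega)+\sigma^{-2}\sum_iw(x_i)e_{-\omega}(x_i)=1 .
\end{equation}
In particular, $p(\omega)|r(0,\omega)|=|\hat w(\omega)|\le\|w\|_{L^1}$.

Let $U_j$ replace the $j$th coordinate of $\omega$ by that coordinate minus $2\pi$, and let $D_j=U_j-I$.
On Fourier coefficients, $D_j$ corresponds to multiplication by $\vartheta_j(y)=e^{2\pi iy_j}-1$.
For $A\subseteq\{1,\dots,d\}$, write $U_A,D_A,\vartheta_A$ for the products over $j\in A$, and put $w_A=\vartheta_Aw\in H$.
For $A\ne\emptyset$, apply $D_A$ to \eqref{eq:fourier}. The discrete product rule gives
\[
\Lambda\hat w_A+\sigma^{-2}\sum_iw_A(x_i)e_{-\omega}(x_i)=-\sum_{\emptyset\ne B\subseteq A}(D_B\Lambda)\,U_B\hat w_{A\setminus B}.
\]
Multiply by $\overline{\hat w_A}$ and sum over $\omega$. The left side becomes $\|w_A\|_t^2$.
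Since $|B|\le d<q$,
\[
|D_B\Lambda(\omega)|\le C(1+|\omega|)^{q-|B|}\le Ch^{|B|}(\Lambda(\omega)+h^{-q}).
\]
The shift $U_B$ changes the weight $\Lambda+h^{-q}$ by at most a constant factor.
Thus Step 1 and the Cauchy--Schwarz inequality give
\[
\|w_A\|_*\le C\sum_{\emptyset\ne B\subseteq A}h^{|B|}\|w_{A\setminus B}\|_* .
\]
As $\|w\|_*\le C\|w\|_t=C\sigma_t(0)$, induction shows that $\|w_A\|_*\le Ch^{|A|}\sigma_t(0)$.

\emph{Step 3.}
Let $P=\prod_j(1+|\vartheta_j|^2/h^2)=\sum_Ah^{-2|A|}|\vartheta_A|^2$.
Step 2 gives $\int Pw^2\le Ch^q\sigma_t^2(0)$, while $\int1/P\le Ch^d$.
Hence $\|w\|_{L^1}\le Ch^{(q+d)/2}\sigma_t(0)=Ch^q\sigma_t(0)/\bs_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
For $0<y\le1$ we have
\begin{equation}\label{eq:minsum}
\sum_\omega\min\{yp(\omega),h^q\}\le Cy^{d/q}h^{2\nu}=Cy^{d/q}\bs^2 .
\end{equation}
Indeed, if $y^{1/q}\ge h$, split the sum at $|\omega|=y^{1/q}/h$.
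Otherwise, the sum is at most $y\le y^{d/q}h^{2\nu}$.

By Lemma~\ref{lem:local}, $\zeta_t\le C\sum_j|z_j|h^q/p(\omega_j)$.
Hence $\min\{y,\zeta_t\}\le C\sum_j(1+|z_j|)\min\{y,h^q/p(\omega_j)\}$, and \eqref{eq:minsum} proves (i).

For (ii), choose $K$ so that $p(S_0^c)\le C(h/K)^{2\nu}\le\bs^2/16$.
By \eqref{eq:moments}, $\sum_\omega p(\omega)|r(\bar x,\omega)|\ge\bs^2$.
The set $S_0^c$ contributes at most $\bs^2/4$ to this sum, by the Cauchy--Schwarz inequality.
The frequencies with $|r(\bar x,\omega)|<c_0$ contribute at most $Cc_0^{d/q}\bs^2$, by Lemma~\ref{lem:local} and \eqref{eq:minsum}.
This is at most $\bs^2/4$ for small $c_0$.
Thus $\bs^2/2\le\sum_Sp|r|\le\bs\sqrt{p(S)}$.
\end{proof}

The definition of PIMS implies that, whenever $g_t^*>\mu(\hat x_t)$,
\begin{equation}\label{eq:PIMSvar}
\sigma(x_t)\ge\frac{g_t^*-\mu(\hat x_t)}{g_t^*-\mu(z)}\,\sigma(z)\qquad\text{for all }z\in\cX .
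\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:forced}]
Fix an integer $L\ge2\EE\|f\|_\infty$.
We claim that there is a deterministic $c_L>0$ such that
\begin{equation}\label{eq:force}
\Pt\bigl(\sigma_{t-1}(x_t)\ge c_L\bs_{t-1}\bigr)\ge c_L\bs_{t-1}^2\qquad\text{whenever }\|\mu_{t-1}\|_\infty\le L .
\end{equation}
With probability at least $(15/16)^{M-1}\bs^2/4$, all frequencies lie in $S_0$ and $\omega_1\in S$.
Given such frequencies, $\cE\tilde f_t(\bar x)$ is centered Gaussian with variance at least $c_0^2/M$.
For a large deterministic $A_L$, the event
\[
\cE\tilde f_t(\bar x)\ge5L,\qquad\sum_j|z_j|\le A_L
\]
therefore has conditional probability bounded below.
Independently, $\|u_t\|_\infty\le L$ with probability at least $1/2$.
This follows from Anderson's and Markov's inequalities, since the covariance of $u_t$ is dominated by $k$.

On these events, $g_t^*\ge3L$.
For PIMS, \eqref{eq:PIMSvar} gives $\sigma(x_t)\ge\bs/2$.
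For TS, $g_t(x_t)\ge3L$ and Lemma~\ref{lem:local} give $L\le\cE\tilde f_t(x_t)\le CA_L\sigma(x_t)/\bs$.
This proves \eqref{eq:force}.

Put $\varsigma=K_LT^{-\nu/(4\nu+d)}$, and suppose that $\sup_t\|\mu_t\|_\infty\le L$ and $\bs_T>\varsigma$.
Since $T\varsigma^2=K_L^2T^\alpha$ and $\alpha>1/2$, Lemma~\ref{lem:azuma} shows for large $T$ that at least $c_LT\varsigma^2/2$ rounds have $\sigma_{t-1}(x_t)\ge c_L\varsigma$.
Lemma~\ref{lem:count} allows at most $C(c_LK_L)^{-q/\nu}T^\alpha$ such rounds.
For large $K_L$ this is a contradiction.
Almost surely some $L$ applies, by Lemma~\ref{lem:path}, so $h_T=O(T^{-1/(4\nu+d)})$.

Now take $\delta=C_1T^{-1/(4\nu+d)}$ with $C_1$ large.
By \eqref{eq:bump}, each ball of radius $\delta$ contains at least $cT^{2\nu/(4\nu+d)}$ queries.A fixed ball contains $c\delta^{-d}$ disjoint balls of this radius, which gives $N_T(B)=\Omega(T^\alpha)$.
Finally, $\sum_{t\le T}\bs_{t-1}^2=O(T^\alpha)$, and Lemmas~\ref{lem:spike}(i) and~\ref{lem:azuma} bound the sum of $\min\{1,\zeta_t\}$.
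\end{proof}

\section{Proof regarding TS}\label{app:TS}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Put $V=\mu_{t-1}-f+u_t$.
By Lemmas~\ref{lem:conf}, \ref{lem:local} and~\ref{lem:forced}, eventually $|\nabla V(x^*)|\le CG_{t-1}\log^2t$, and $\|\nabla^2V\|_\infty\to0$.
From $g_t(x_t)\ge g_t(x^*)$ we obtain
\[
\Delta(x_t)\le CG_{t-1}|x_t-x^*|\log^2t+o(1)|x_t-x^*|^2+2\zeta_t .
\]
The quadratic growth in Lemma~\ref{lem:path} now gives \eqref{eq:TSround}.

Define
\[
\gamma=\frac{\min\{1,\nu-2\}}{4\nu+d},\qquad\varepsilon=\frac{\gamma d}{20q}.
\]
We prove the following implication for $\frac{\nu-1}{4\nu+d}\le a\le\frac\nu{4\nu+d}$: if $G_t=O(t^{-a})$ almost surely, then $G_t=O(t^{-a-\varepsilon})$ almost surely.
Lemmas~\ref{lem:local} and~\ref{lem:forced} supply the premise at the left endpoint, so finitely many applications prove the lemma.
Note that $\gamma<a<1/4$ and $1-2a\ge\alpha$.

Suppose that $T$ is large and $G_T\ge T^{-a-\varepsilon}$.
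Fix $t\in(T/2,T]$ and write $G=G_{t-1}$, so that $T^{-a-\varepsilon}\le G\le CT^{-a}$.
Set
\[
D=T^{-a+\gamma/4},\qquad B=B(x^*,D),\qquad\rho=T^{-\gamma/2}.
\]
All estimates below are uniform in $t$.

\emph{Step 1: the least explored direction.}
Let $e$ be a unit top eigenvector of $\Sigma_{t-1}$, and put
\[
W_t=W=G^{-2}\,e^\top\nabla_xk_{t-1}(x,\cdot)|_{x=x^*}.
\]
Then $\nabla W(x^*)=e$ and $\|W\|_{t-1}=1/G$.
Lemma~\ref{lem:local} gives $\|\nabla^2W\|_\infty\le CT^{a+\varepsilon-\gamma}$.
Hence, for $y\in B$,
\begin{equation}\label{eq:affine}
\nabla W(y)=e+o(1),\qquad|W(y)-W(x^*)-e^\top(y-x^*)|\le CT^{-a+\varepsilon-\gamma/2}.
\end{equation}

If $i\ge T^{1-\gamma/2}$, then $G_{i-1}^2\log^4i=o(D^2)$.
For such $i$, \eqref{eq:TSround} shows that $x_i\notin B$ implies $|x_i-x^*|^2\le C\zeta_i$.
By Lemma~\ref{lem:forced}, the number of queries outside $B$ is thus at most $T^{1-\gamma/2}+CT^\alpha/D^2=o(T)$.
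Because $\sum_{i<t}W(x_i)^2\le\sigma^2/G^2$, some $x_i\in B$ has $|W(x_i)|\le C/(G\sqrt T)=o(D)$.
It follows that $|W(x^*)|\le CD$.

\emph{Step 2: a smooth function that is small on the data.}
Let
\[
v(y)=W(x^*)+e^\top(y-x^*)\psi_{x^*,\rho}(y).
\]
By Lemma~\ref{lem:bump}, $\|v\|_H\le C\rho^{1-\nu}$.
By \eqref{eq:dual} and Lemma~\ref{lem:local}, $\|\nabla\cE v\|_\infty\le C(h/\rho)^{\nu-1}=o(1)$.
Since $D=o(\rho)$, we have $\nabla(v-\cE v)=e+o(1)$ on $B$.

We next bound $J=\sum_{i<t}v(x_i)^2$.
By \eqref{eq:affine}, the queries in $B$ contribute at most
\[
2\sigma^2G^{-2}+CT^{1-2a+2\varepsilon-\gamma}.
\]
Outside $B$, we have $v(y)^2\le C\min\{\rho^2,|y-x^*|^2\}$.
By \eqref{eq:TSround} and Step 1, the queries there contribute at most
\[
C\sum_{i\le T^{1-\gamma/2}}i^{-2a}\log^4T+C\sum_{i\le T}\min\{\rho^2,\zeta_i\}
\le C\bigl(T^{1-2a-\gamma/4}+T^{\alpha-\gamma d/q}+\sqrt T\log T\bigr).
\]
The last inequality uses Lemmas~\ref{lem:spike}(i), \ref{lem:forced} and~\ref{lem:azuma}.
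Our choice of $\varepsilon$ ensures that $5\varepsilon<1-4a$ and $3\varepsilon<\min\{\gamma/4,\gamma d/q,\alpha-1/2\}$.
Therefore $J\le T^{1-2a-3\varepsilon}$ for large $T$.

\emph{Step 3: shifting the simulated noise.}
Put $\delta=T^{-1/2+a+5\varepsilon/4}$.
Replacing each $\tilde\epsilon_i$ by $\tilde\epsilon_i-\delta v(x_i)$ turns $g_t$ into $g'=g_t+\delta(v-\cE v)$.
Since $\delta^2J\to0$, the laws of $g_t$ and $g'$ under $\Pt$ differ by $o(1)$ in total variation.

Let $Q=-\nabla^2f(x^*)\succ0$.
Call a function $g$ \emph{regular} if its maximizers lie in $B$ and $Q/2\preceq-\nabla^2g\preceq2Q$ on $B$.
With $\Pt$-probability $1-o(1)$, we have $\|\tilde f_t\|_H\le\log T$, and $u_t$ obeys the bounds of Lemma~\ref{lem:conf}.
In that case, \eqref{eq:dual} and Lemma~\ref{lem:local} give
\[
|\nabla(g_t-f)(x^*)|\le CG\log^2T=o(D),\qquad\|\nabla^2(g_t-f)\|_\infty=o(1).
\]
By quadratic growth, $g_t$ is then regular.
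Consequently, $g_t$ and $g'$ are both regular with probability $1-o(1)$.

On this event, let $x'$ maximize $g'$.
We have $\nabla g_t(x_t)=0$ and $\nabla g_t(x')=-\delta(e+o(1))$.
Thus $x'-x_t=\delta\bar Q^{-1}(e+o(1))$ for some $Q/2\preceq\bar Q\preceq2Q$.
By \eqref{eq:affine}, $W(x')-W(x_t)\ge2c_f\delta$, where $c_f>0$ depends only on $Q$.
At least one of these two values of $W$ has modulus at least $c_f\delta$, and their laws differ by $o(1)$. Hence
\begin{equation}\label{eq:spread}
\Pt\bigl(|W_t(x_t)|\ge c_f\delta\bigr)\ge1/3 .
\end{equation}

\emph{Step 4: growth of the precision.}
The rank-one update of the posterior covariance gives
\[
\tr\Sigma_{t-1}-\tr\Sigma_t\ge\frac{G_{t-1}^4W_t(x_t)^2}{1+\sigma^2},
\qquad\text{so}\qquad
\frac1{\tr\Sigma_t}-\frac1{\tr\Sigma_{t-1}}\ge\frac{W_t(x_t)^2}{d^2(1+\sigma^2)} .
\]
Sum over $t\in(T/2,T]$, and use \eqref{eq:spread} with Lemma~\ref{lem:azuma}.
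We obtain $G_T^{-2}\ge cT\delta^2=cT^{2a+5\varepsilon/2}$.
For large $T$, this contradicts $G_T\ge T^{-a-\varepsilon}$.
\end{proof}

\section{Proofs regarding PIMS}\label{app:PIMS}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Put $\theta=\log^{-2}T$, and use the levels and cells of Lemma~\ref{lem:cell}.
By \eqref{eq:dual}, only $O(\log T)$ levels occur.
The levels $\varsigma>\theta$ contain $\tO(1)$ rounds in total.

Let $\varsigma\le\theta$.
By \eqref{eq:bump} with $\delta=C_1\varsigma^{1/\nu}$ and $C_1$ large, every query of level $\varsigma$ has at least $c\varsigma^{-2}$ queries within distance $\delta$.
Each point is within distance $\delta$ of a bounded number of cells.
Hence at most $CT\varsigma^2$ cells contain a query of level $\varsigma$.
By Lemma~\ref{lem:cell}, each such cell accounts for at most $C\theta^2\varsigma^{-2}\log T$ of the rounds in question.
Summing over the levels gives $C\theta^2T\log^2T$.
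\end{proof}

From now on, $\nu>2$ and $\cX$ is either domain.
A \emph{variant of PIMS} is PIMS or clipped PIMS, run with exact samples or with any deterministic $M_t\ge1$.
We write $\tilde\xi_t$ for the coefficient that is used, so $\tilde\xi_t=\xi_t$ when there is no clipping.
We abbreviate $b=\log^2T$.

\subsection{Upper Bounds}

\begin{lemma}\label{lem:cons}
For every variant of PIMS, $\bs_t\to0$ almost surely.
\end{lemma}

\begin{proof}
Fix an integer $L$, and consider the event that $\|\mu_t\|_\infty\le L$ and $\bs_t\ge1/L$ for all $t$.
Let $\bar x$ maximize $\sigma_{t-1}$, and put $Z=(M_t^{-1}\sum_j|r(\bar x,\omega_j)|^2)^{1/2}$.
By \eqref{eq:moments}, $\EE_tZ\ge\bs^2\ge\EE_tZ^2$.
The Paley--Zygmund inequality gives $\Pt(Z\ge\bs^2/2)\ge\bs^2/4$.
By \eqref{eq:gauss}, the event $g_t^*\ge L+4L^2$ therefore has probability bounded below, uniformly in $M_t$.
The same is immediate for exact samples.

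When this event occurs and $t$ is large, $\tilde\xi_t\ge4L^2$.
Comparing $x_t$ with $\bar x$ gives $\sigma(x_t)\ge\bs-2L/\tilde\xi_t\ge1/(2L)$.
This happens infinitely often by Lemma~\ref{lem:azuma}, but only finitely often by Lemma~\ref{lem:cell}.
Thus the event considered has probability zero for every $L$.
\end{proof}

\begin{lemma}\label{lem:localsum}
Fix $A>0$. Almost surely, the sum of $\sigma_{t-1}^2(x_t)$ over those $t\le T$ with $\Delta(x_t)\le b^A\sigma_{t-1}(x_t)$ is $\tO(1)$.
\end{lemma}

\begin{proof}
By quadratic growth, such a query of level $\varsigma$ lies within distance $C\sqrt{b^A\varsigma}\le Cb^{A/2}\varsigma^{1/\nu}$ of $x^*$.
This ball meets $\tO(1)$ cells, and each of them holds $O(\varsigma^{-2}\log T)$ queries of that level by Lemma~\ref{lem:cell}.
There are $O(\log T)$ levels.
\end{proof}

Since $x_t$ maximizes $\mu+\tilde\xi_t\sigma_{t-1}$, Lemma~\ref{lem:conf} gives, for large $t\le T$,
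\begin{equation}\label{eq:PIMSround}
\Delta(x_t)\le(b+|\tilde\xi_t|)\bigl(\sigma_{t-1}(x_t)+\sigma_{t-1}(x^*)\bigr).
\end{equation}

\begin{lemma}\label{lem:star}
Suppose that a variant of PIMS almost surely satisfies $|\tilde\xi_t|\le2b$ in all but $o(T)$ of the first $T$ rounds.
Then $\sigma_T(x^*)=\tO(T^{-1/2})$ almost surely.
\end{lemma}

\begin{proof}
Apply \eqref{eq:gauss} at a maximizer of $\mu+s$.
The event $g_t^*\ge\max(\mu+s)$ has conditional probability at least $1-\Phi(1)>0.15$, where $\Phi$ is the standard normal distribution function.
This is also true for exact samples.
On this event, either $\tilde\xi_t=\log t$, or
\[
\tilde\xi_t=\xi_t=\frac{g_t^*-\mu(x_t)}{\sigma(x_t)}\ge\frac{s(x_t)}{\sigma(x_t)} .
\]
By Lemmas~\ref{lem:azuma} and~\ref{lem:noise}, for large $T$ at least $T/20$ rounds $t\in(T/2,T]$ satisfy $1/b\le\tilde\xi_t\le2b$.

Fix such a round and put $E=2b\sigma(x_t)$.
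The choice of $x_t$ implies
\begin{equation}\label{eq:env}
\sigma(x)\le b\bigl(E+\mu(\hat x_t)-\mu(x)\bigr)\qquad\text{for all }x .
\end{equation}
By Lemmas~\ref{lem:cons} and~\ref{lem:path}, the point $\hat x_t$ is close to $x^*$ and lies in the same open face, and $\|\mu\|_{C^2}\le C$.
Let $y_\tau=\hat x_t+\tau(x^*-\hat x_t)$ for $0\le\tau\le1$.
The derivative of $\mu$ along this segment vanishes at $\hat x_t$, so
\begin{equation}\label{eq:segment}
\mu(\hat x_t)-\mu(y_\tau)\le C\tau^2|x^*-\hat x_t|^2\le C\tau^2\Delta(\hat x_t).
\end{equation}
The function $f$ is concave on the segment.
Hence Lemma~\ref{lem:conf}, \eqref{eq:env} and \eqref{eq:segment} give
\[
\tau\Delta(\hat x_t)\le f(y_\tau)-f(\hat x_t)\le b\bigl(\sigma(y_\tau)+\sigma(\hat x_t)\bigr)\le b^2\bigl(2E+C\tau^2\Delta(\hat x_t)\bigr).
\]
Taking $\tau=1/(2Cb^2)$ yields $\Delta(\hat x_t)\le C'b^4E$.
Now \eqref{eq:env} and \eqref{eq:segment} at $\tau=1$ give
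\begin{equation}\label{eq:star}
\sigma_T(x^*)\le\sigma_{t-1}(x^*)\le Cb^6\sigma_{t-1}(x_t).
\end{equation}
By \eqref{eq:PIMSround}, each of these $T/20$ rounds has $\Delta(x_t)\le b^8\sigma_{t-1}(x_t)$.
By Lemma~\ref{lem:localsum}, one of them has $\sigma_{t-1}(x_t)=\tO(T^{-1/2})$.
Apply \eqref{eq:star} to that round.
\end{proof}

Evaluating the definition of $\xi_t$ at a maximizer of $g_t$, and using $g_t^*\ge g_t(x_t)$, shows that
\begin{equation}\label{eq:xi}
|\xi_t|\le\max_x\frac{|g_t(x)-\mu_{t-1}(x)|}{\sigma_{t-1}(x)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:PIMS}]
The lower bound, for all $\nu>0$, follows from Lemma~\ref{lem:forced} as in Theorem~\ref{thm:TS}.
Let $\nu>2$.
By \eqref{eq:xi} and Lemma~\ref{lem:conf}, eventually $|\xi_t|\le b+\zeta_t/\bs_{t-1}$.
Lemma~\ref{lem:spike}(i) with $y=1$ gives $\Pt(\zeta_t>\bs_{t-1})\le C\bs_{t-1}\to0$.
By Lemma~\ref{lem:azuma}, the hypothesis of Lemma~\ref{lem:star} holds.
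From \eqref{eq:PIMSround},
\begin{equation}\label{eq:three}
\Delta(x_t)\le6\max\{b\sigma_{t-1}(x_t),\ b\sigma_{t-1}(x^*),\ \zeta_t\}.
\end{equation}
The rounds in which the first term is largest contribute $\tO(\sqrt T)$, by Lemma~\ref{lem:localsum} and the Cauchy--Schwarz inequality.
The second term sums to $\tO(\sqrt T)$ by Lemma~\ref{lem:star}.
As $\Delta$ is bounded, the remaining rounds contribute at most $C\sum_t\min\{1,\zeta_t\}=O(T^\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
It suffices to show that eventually $|\tilde\xi_t|\le2\log^2t$.
Then Lemma~\ref{lem:star} applies, \eqref{eq:three} holds without its third term, and the preceding proof gives $\tO(\sqrt T)$.
In case (a), the bound holds by construction.
In case (c), it follows from \eqref{eq:xi} and Lemma~\ref{lem:conf}.

Consider case (b). By \eqref{eq:dual} and \eqref{eq:split},
\[
|r(x,\omega)|\le1+\sum_i|a_i(x)|\le C\sqrt t\,\sigma(x),\qquad|\nabla_xr(x,\omega)|\le|\omega|+C\sqrt t .
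\]
For fixed $x$, the variables $|r(x,\omega_j)|^2/(t\sigma^2(x))$ are thus independent and bounded by $C$, and their sum has mean at most one.
By Chernoff's bound, the sum exceeds $\log^2t$ with probability at most $Ce^{-c\log^2t}$.
A Gaussian tail bound now gives
\[
\Pt\bigl(|\cE\tilde f_t(x)|>\tfrac12\sigma(x)\log^2t\bigr)\le Ce^{-c\log^2t}.
\]
The Lipschitz constant of $\cE\tilde f_t$ has mean $O(t)$, so it is eventually at most $t^3$.
The function $\sigma_{t-1}$ is $C$-Lipschitz and at least $c/\sqrt t$.
A union bound over a grid of mesh $t^{-5}$ and the Borel--Cantelli lemma show that eventually $|\cE\tilde f_t|\le\sigma_{t-1}\log^2t$ everywhere.
Lemma~\ref{lem:conf} handles $u_t$, and \eqref{eq:xi} finishes the proof.
\end{proof}

\subsection{Lower Bound for a Growing Number of Features}

The following local substitute for Lemma~\ref{lem:spike}(ii) is valid on both domains.

\begin{lemma}\label{lem:hole}
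There are deterministic $c_1,c_2>0$ with the following property.
If $\delta\le1/4$, $B(z,\delta)\subset\cX$ and $N_t(B(z,\delta))\le c_1\delta^{-2\nu}$, then $\sigma_t(z)\ge c_2\delta^\nu$, and some $x\in B(z,\delta)$ satisfies
\[
p\{\omega:|r_t(x,\omega)|\ge c_2\}\ge c_2\delta^{2\nu}.
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:bump}.
Let $m=\lfloor\nu\rfloor+1$ and $\delta'=\delta/(m+1)$, and let $e$ be a unit vector.
Define $\lambda v=\sum_{j=0}^m(-1)^j\binom mjv(z+j\delta'e)$ and $v_0=\psi_{z,\delta'}$.
Then $\lambda v_0=1$, and $\sigma_t(\lambda)\le C\delta^\nu$ by Lemma~\ref{lem:bump}.
By \eqref{eq:split},
\[
|\lambda\cE_tv_0-1|=\Bigl|\sum_i(\lambda a_{t,i})v_0(x_i)\Bigr|\le C\delta^\nu\sqrt{N_t(B(z,\delta))}\le\tfrac12
\]
if $c_1$ is small.
Put $\varrho(\omega)=|\lambda\cE_te_\omega|$.
Fourier inversion, Lemma~\ref{lem:bump} and \eqref{eq:split} give, for every $y>0$,
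\[
\tfrac12\le\int|\hat v_0|\varrho\,d\omega\le Cy+C\delta^{-2\nu}\int_{\varrho>y}\varrho\,p\,d\omega\le Cy+C\delta^{-\nu}\sqrt{p\{\varrho>y\}} .
\]
For a small constant $y$, this yields $p\{\varrho>y\}\ge c\delta^{2\nu}$.
If $\varrho(\omega)>y$, then $|r_t(x,\omega)|\ge2^{-m}y$ at one of the $m+1$ points that define $\lambda$.
One of these points accounts for at least a fraction $1/(m+1)$ of the measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Put $M=M_T$ and $\rho=M^{-1/4}/\log T$. Define $\delta$ and $n$ by
\[
n=\rho^d\delta^{-q},\qquad TM\delta^{2\nu}=n\log^2T .
\]
Then $(\rho/\delta)^{4\nu+d}=TM\rho^{4\nu}/\log^2T$, which grows polynomially because $\kappa<1/(\nu-1)$.
Up to logarithmic factors,
\[
\rho^2n=\rho^{2-2\nu}(\rho/\delta)^q\asymp\sqrt T\,(T/M^{\nu-1})^{\alpha-1/2}.
\]
It follows that $n/\sqrt T$ grows polynomially, and that $M\delta^{2\nu}=\tO((M/T)^{1-\alpha})\to0$.
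By quadratic growth, it suffices to prove that for large $T$ more than $n/\log T$ queries lie outside $B(x^*,\rho)$.

Suppose otherwise, and fix $t\in(T/2,T]$, so that $M/2\le M_t\le M$.
By Lemmas~\ref{lem:cons} and~\ref{lem:path}, the ball $B(\hat x_t,3\rho)$ lies in the interior of $\cX$.
On this ball,
\[
\mu(\hat x_t)-\mu\le C\rho^2\le M^{-1/2}.
\]
It contains a ball of radius $\rho$ that is disjoint from $B(x^*,\rho)$.
That ball contains $c(\rho/\delta)^d$ disjoint balls of radius $\delta$.
One of them, say $B(z,\delta)$, holds at most $C\delta^{-2\nu}/\log T$ queries.
Let $x$ be the point given by Lemma~\ref{lem:hole}.

With probability at least $cM\delta^{2\nu}$, some frequency satisfies $|r(x,\omega_j)|\ge c_2$.
By \eqref{eq:gauss}, we then have $g_t(x)\ge\mu(x)+2M^{-1/2}$ with constant probability.
In that case $g_t^*\ge\mu(\hat x_t)+M^{-1/2}$, and \eqref{eq:PIMSvar} gives $\sigma(x_t)\ge\sigma(z)/2\ge c_2\delta^\nu/2$.
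By Lemma~\ref{lem:azuma}, at least $cn\log^2T$ rounds therefore have $\sigma_{t-1}(x_t)\ge c_2\delta^\nu/2$.

At most $n/\log T$ of these queries are outside $B(x^*,\rho)$.
By Lemma~\ref{lem:cell}, the number inside is at most
\[
C\sum_{\varsigma\ge c_2\delta^\nu/2}(1+\rho\varsigma^{-1/\nu})^d\varsigma^{-2}\log(2/\varsigma)\le Cn\log T ,
\]
where the sum runs over levels.
This is a contradiction for large $T$.

Finally, $x^*$ is interior with positive probability, because a bump supported in the interior belongs to the support of the prior.
Fatou's lemma gives the bound on the BCR.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:azuma}
Let $X_{T,t}\in[0,1]$ be determined by $f$ and the first $t$ rounds.
Almost surely, $|\sum_{t\le T}(X_{T,t}-\EE_tX_{T,t})|\le\sqrt T\log T$ for all large $T$.
\end{lemma}

\begin{proof}
Apply Azuma's inequality for each $T$, and then the Borel--Cantelli lemma.
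\end{proof}

Fix a smooth function $\psi:\RR^d\to[0,1]$ that is supported in the open unit ball and equals one on $B(0,1/2)$.
Put $\psi_{z,\delta}=\psi((\cdot-z)/\delta)$.

\begin{lemma}\label{lem:bump}
For $0<\delta\le1/4$, we have $|\hat\psi_{z,\delta}|\le C\delta^{-2\nu}p$, $\int|\hat\psi_{z,\delta}|\,d\omega\le C$ and $\|\psi_{z,\delta}\|_H^2\le C\delta^{-2\nu}$.
The same holds for any other fixed smooth function supported in the unit ball.
Moreover,
\begin{equation}\label{eq:bump}
\sigma_t^{-2}(z)\le C\delta^{-2\nu}+\sigma^{-2}N_t(B(z,\delta)).
\end{equation}
If $m>\nu$ and a finite combination $\lambda$ of point evaluations satisfies $|\lambda e_\omega|\le C\min\{1,\delta|\omega|\}^m$, then $\sigma_t(\lambda)\le\sigma_0(\lambda)\le C'\delta^\nu$.
\end{lemma}

\begin{proof}
The first three bounds follow from $|\hat\psi_{z,\delta}(\omega)|\le C\delta^d(1+\delta|\omega|)^{-q}$.
Inserting $v=\psi_{z,\delta}$ in \eqref{eq:dual} gives \eqref{eq:bump}.
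For the last claim, split $\int|\lambda e_\omega|^2p\,d\omega$ at $|\omega|=1/\delta$.
\end{proof}

\begin{lemma}\label{lem:count}
On the torus, at most $C\varsigma^{-q/\nu}$ rounds satisfy $\sigma_{t-1}(x_t)\ge\varsigma$, for any $0<\varsigma\le1$.
\end{lemma}

\begin{proof}
Take $n$ such rounds, with prior Gram matrix $\mathbf K$.
Discarding the other observations can only increase the posterior variances.
The chain rule for determinants, followed by Hadamard's inequality in the Fourier basis, gives
\[
n\log(1+\varsigma^2/\sigma^2)\le\log\det(I+\sigma^{-2}\mathbf K)\le\sum_\omega\log\bigl(1+np(\omega)/\sigma^2\bigr)\le Cn^{d/q}.\qedhere
\]
\end{proof}

For $\varsigma\in\{1,1/2,1/4,\dots\}$, say that round $t$ has \emph{level} $\varsigma$ if $\varsigma/2<\sigma_{t-1}(x_t)\le\varsigma$.

\begin{lemma}\label{lem:cell}
For each level $\varsigma$, the domain can be partitioned into congruent cubes, called cells, whose side is comparable to $\varsigma^{1/\nu}$ and which have the following property.
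For any sequence of queries and any $0<\theta\le1$, each cell contains at most
\[
C(1+\theta^2\varsigma^{-2})\log(2/\varsigma)
\]
queries of level $\varsigma$ with $s_{t-1}(x_t)\le\theta\sigma_{t-1}(x_t)$.
For $\theta=1$, this counts all queries of level $\varsigma$ in the cell.
\end{lemma}

\begin{proof}
On a cell of side $\delta$, interpolate $f$ by a polynomial of degree $\lfloor\nu\rfloor$ in each variable, using a fixed pattern of nodes.
The interpolant is $\phi(x)^\top Y$, where $Y$ is the vector of values of $f$ at the nodes.
The dimension of $Y$ and the norm $|\phi(x)|$ are bounded by constants.
By Taylor's theorem and Lemma~\ref{lem:bump}, the interpolation error has prior standard deviation at most $C\delta^\nu$.
Choose $\delta$ so that this is at most $\varsigma/16$.

Let $\Gamma_t$ be the posterior covariance of $Y$ plus $\varsigma^2I$.
These matrices decrease and satisfy $\varsigma^2I\preceq\Gamma_t\preceq CI$.
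Group the rounds according to $\lfloor\log_2\det\Gamma_{t-1}\rfloor$.
There are at most $C\log(2/\varsigma)$ groups.
Within a group whose first matrix is $\Gamma$, we have $\Gamma/2\preceq\Gamma_{t-1}\preceq\Gamma$.
Every query of level $\varsigma$ in this cell and group thus satisfies $|\Gamma^{1/2}\phi(x_t)|\le C\varsigma$.
Divide these queries into a bounded number of classes, in each of which the vectors $\Gamma^{1/2}\phi(x_t)$ form a set of diameter at most $\varsigma/8$.

If $i<t$ belong to the same class, then $f(x_t)-f(x_i)$ has posterior standard deviation at most $\varsigma/4$ at time $t-1$. Hence
\[
k_{t-1}(x_t,x_i)\ge\sigma_{t-1}(x_t)\bigl(\sigma_{t-1}(x_t)-\varsigma/4\bigr)\ge\sigma_{t-1}(x_t)\,\varsigma/4 .
\]
The $(n+1)$st member of a class therefore has $s_{t-1}^2(x_t)\ge n\varsigma^2\sigma_{t-1}^2(x_t)/(16\sigma^2)$.
It is counted only if $n\le16\sigma^2\theta^2\varsigma^{-2}$.
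\end{proof}

We use the standard regularity of Mat\'ern paths.
They are continuous for $\nu>0$.
For $\nu>2$, they belong to $C^{2,\beta}$ for some $\beta>0$, and this norm has finite moments.
Let $F$ be the relatively open face of the cube that contains $x^*$. On the torus, put $F=\cX$.

\begin{lemma}\label{lem:path}
For any algorithm, $\sup_t\|\mu_t\|_\infty<\infty$ almost surely.
If $\nu>2$, then almost surely the Hessian of $f$ along $F$ is negative definite at $x^*$, and $\Delta(x)\ge c|x-x^*|^2$ on $\cX$.
If in addition $\bs_t\to0$ almost surely, then $\mu_t\to f$ in $C^2$, $\hat x_t\to x^*$, and eventually $\hat x_t\in F$.
\end{lemma}

\begin{proof}
The posterior means form a closed martingale in $C(\cX)$, and in $C^2(\cX)$ when $\nu>2$.
They therefore converge almost surely in these norms.
If $\bs_t\to0$, then $\EE(f(x)-\mu_t(x))^2=\EE\sigma_t^2(x)\to0$, so the limit is $f$.

A continuous GP on a compact set whose increments have positive variance has a unique maximizer almost surely~\cite[Lemma~2.6]{KP90}.
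The gradient of $f$ is a stationary nondegenerate $C^1$ Gaussian field, and at each point it is independent of the nondegenerate Hessian.
Bulinskaya's lemmas~\cite[Propositions~6.5 and~6.11]{AW09} then show that, almost surely, every critical point of $f$ on a face has a nonsingular Hessian along that face and nonzero partial derivatives across it.
Taylor's theorem and compactness give the quadratic growth.
Uniform convergence gives $\hat x_t\to x^*$.
Convergence in $C^1$ and the nonzero partial derivatives across $F$ force $\hat x_t\in F$ for large $t$.
\end{proof}

\begin{lemma}\label{lem:conf}
Let $\nu>2$, and let $V$ be $f-\mu_{t-1}$, or $u_t$, or the deviation of an exact posterior sample from $\mu_{t-1}$.
Given the observations, with probability $1-O(t^{-2})$,
\[
|\lambda V|\le\sigma_{t-1}(\lambda)\log^2t
\]
holds simultaneously for all functionals $\lambda$ that evaluate a partial derivative of order at most two at a point of $\cX$.
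In particular, these bounds almost surely hold for all large $t$.
\end{lemma}

\begin{proof}
Given the observations, $V$ is a centered GP whose covariance is dominated by $k_{t-1}$, and hence by $k$.
By Anderson's and Markov's inequalities, $\|V\|_{C^{2,\beta}}\le t^2$ with probability $1-O(t^{-2})$.
The quantities $\sigma_{t-1}(\lambda)$ are H\"older continuous in the evaluation point, uniformly over designs.
They are at least $c/\sqrt t$ by \eqref{eq:dual}.
It therefore suffices to prove the bound, with an extra factor $1/2$, on a grid of mesh $t^{-C}$.
A Gaussian tail bound and a union bound do so with failure probability at most $t^{C'}e^{-(\log t)^4/8}$.
\end{proof}

\end{document}
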